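# On the Capacity of a Finite-Memory Entanglement Switch under Arbitrary Quantum Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an entanglement switch that receives Bell pairs from $k$ users over identical links at random times, and can keep $M$ qubits from one arrival to the next. We optimize over all local operations and classical communication, assuming noiseless gates and memories and no storage limit at the users. For every $k\ge2$ and $M\ge1$, we determine exactly the capacity for $k$-party GHZ states. It is a stationary mean of an explicit finite Markov chain, a sliding-window policy attains it, and a strong converse holds. The same value is the conference key capacity when the classical data of the switch are public. For three users, we bound the bipartite–tripartite capacity region by two lines and show that each is attained. The polygon they enclose is achievable after scaling by $1-1/(2^{M+1}-1)$. For fixed $k\ge3$ and any fixed mix of Bell and three-party GHZ states with a positive share of Bell pairs, the least rate at which link pairs are wasted is $\Theta((k-1)^{-2M})$. Storing qubits in an error-detecting code attains this order. No policy restricted to Bell measurements, GHZ measurements and discards does.

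**Keywords:** quantum switch; entanglement distribution; capacity; Markov chain

## 1 Introduction

A quantum switch turns Bell pairs generated on its links into entanglement among its users. Links succeed at random times, so the switch must store qubits, and the size of its memory limits its rate. Vardoyan, Nain, Guha and Towsley [1] asked which combinations of Bell pairs and three-party GHZ states such a switch can deliver. They analyzed a family of policies that store link pairs, measure two or three of them jointly, or discard them.

A switch with a quantum processor can do more. It can merge qubits into partially built states, keep them encoded, or measure them weakly, and the users can process what they receive. A policy analysis does not tell us which losses are imposed by the memory and which by the policy. Channel capacity bounds for networks do not tell us either, because they assume unlimited memory.

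In this paper, we study the capacity of a switch with $M$ memory qubits under all local operations and classical communication (LOCC). The $k$ links are identical, operations and storage are noiseless, and only the switch is short of memory. We obtain three results.

First, we find the exact capacity for GHZ states among all $k$ users, for every $k$ and $M$ (Theorem 1). The optimal policy keeps $M$ unfinished GHZ states and releases the oldest only when it must. No protocol does better, even one that knows all arrivals in advance.

Second, for three users we determine the bipartite–tripartite region up to a factor $1-1/(2^{M+1}-1)$ (Theorem 2). The maxima of $C_2+2C_3$ and $2C_2+3C_3$ are found exactly, where $C_2$ and $C_3$ are the bipartite and tripartite rates.

Third, for fixed $k\ge3$ and a fixed mix with a positive share of Bell pairs, we determine the unavoidable waste up to a factor independent of $M$ (Theorem 3). Policies that only measure and discard intact pairs need asymptotically at least $k/(k-1)$ times as much memory to match it.

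The upper bounds come from unrolling the switch in time and cutting the resulting network. The cheapest cut obeys a recursion that is itself a finite Markov chain. For the first two results, we build protocols whose state follows that same chain.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the upper bounds. Sections 5, 6 and 7 prove the three theorems, and Section 8 concludes.

## 2 Background and Related Work

Markov chain models of a switch were developed in [2] for Bell pairs, in [3] for GHZ states, and in [1] for a mixture. Stationary GHZ rates with finitely many memories per link are studied in [4], and memory allocation in [5]. These works fix the operations that the switch may perform.

The Piecemaker protocol [6] builds a GHZ state by fusing arriving pairs into a single stored qubit. Our sliding window pipelines this operation. Hu et al. [7] find the least memory needed to deliver one graph state using one pair per user. We consider long-run rates, where links deliver repeatedly and the memory can overflow.

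Capacities of networks with unlimited memory are studied in [8], and a memory is treated as a channel through time in [9]. Sun [10] and Shekhar and Elkouss [11] recently determined the LOCC capacity for GHZ states of a fixed network of Bell pairs in which every node is a user. Our Claim 1 combines their likelihood-ratio bound with the test of Tyagi and Watanabe [12], and we claim no novelty for it. Our problem differs because the switch is a relay with limited memory and must act without knowing future arrivals.

We use several other known ideas. The cut recursion is a work function in the sense of metrical task systems [13]. The conversion rate in Claim 3 is a case of the omniscience rate [14, 15]. Choosing a vector outside a few subspaces is standard in network coding [16]. Section 7 uses a quantum code of distance two [17]. We rely on the structure theorem for three-party stabilizer states [18], stated in Section 6.

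## 3 System Description and Assumptions

There are $k\ge2$ links. Each delivers perfect Bell pairs between its user and the switch as an independent Poisson process of rate $\mu$. We call each delivery an *arrival*. The links $i_1,i_2,\dots$ of successive arrivals are independent and uniform, and each is announced when it occurs.

All parties may perform arbitrary instantaneous LOCC, with finitely many rounds and outcomes. The only restriction is that, just before each arrival, the quantum state kept by the switch must fit in $M\ge1$ qubits. As in [1], an arriving qubit can be processed even if the memory is full. Any policy with $B$ buffers per link is thus a protocol with $M=kB$. All classical data of the switch are public. There is no decoherence.

A protocol of length $n$ processes $n$ arrivals and aims at a fixed list of GHZ states on specified sets of users. A GHZ state on two users is a Bell pair. If the list has $m$ states of some type, that type has rate $k\mu m/n$. Rates are *achievable* if the fidelity with the whole list tends to one as $n\to\infty$.

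Let $C_{\rm GHZ}$ be the supremum of achievable rates of GHZ states on all $k$ users. Define the conference key capacity $C_{\rm key}$ in the same way, with fidelity replaced by one minus the total variation distance from a common uniform key independent of all public data.

For $k\ge3$, let $\mathcal R$ be the closure of the achievable pairs $(C_3,C_2)$, counting all triples and all pairs of users. The region $\mathcal R$ is convex by time division, and it is closed under decreasing either coordinate. A protocol that outputs a random list of perfect states achieves its expected rates, by repetition and the law of large numbers.

## 4 Upper Bounds on Capacity

### 4.1 Description

The bounds are expressed through two Markov chains driven by the arrivals.

The first has states $d\in\{0,\dots,M\}^k$ with $\min_j d_j=0$. An arrival on link $i$ acts as follows.

- **(D1)** If $d_i>0$, then $d_i$ decreases by one.
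- **(D2)** If $d_i=0$, then each $d_j$ with $j\ne i$ becomes $\min(d_j+1,M)$.

From any state, $2M$ arrivals on link 1 lead to $(0,M,\dots,M)$. The stationary distribution $\pi$ is therefore unique, and hence invariant under permutations of the users. Steps (D1) occur at rate

$$\phi=\mu\sum_{j=1}^k\pi(d_j>0).\tag{1}$$

The second chain belongs to one link $i$ and has states $h\in\{0,\dots,2M\}$. It moves up at arrivals on link $i$ and down at all other arrivals. Moves out of the range are suppressed. With $\rho=1/(k-1)$, its stationary distribution is proportional to $\rho^h$. The probability of the top state is

$$\varepsilon=\frac{\rho^{2M}}{1+\rho+\dots+\rho^{2M}}.\tag{2}$$

### 4.2 Analysis

The *weight* of a list of GHZ states on sets $S$ is $w=\sum_S(|S|-1)$.

**Claim 1.** *Suppose $J$ parties share $N$ Bell pairs, each between two distinct parties. If they produce by LOCC a list of weight $w$ with fidelity $f$, then*

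$$f\le(1+\sqrt J)\,2^{-(w-N)/(2J+2)}.$$

*The same holds for a common key of $w/(J-1)$ bits.*

*Proof.* Assume $w\ge N$, since otherwise there is nothing to prove. Let party $j$ measure its output in the computational basis, with result $X_j$ among $D_j$ possible values. Let $y$ be the public transcript. The effect of an outcome $(y,X_1,\dots,X_J)$ is a product $\bigotimes_jA_j$ of positive operators.

The overlap of the $N$ pairs with a product vector $\bigotimes_jv_j$ is $2^{-N/2}$ times the contraction of a tensor network without loops. Contract it one tensor at a time, using $\|AB\|_2\le\|A\|_2\|B\|_2$. This bounds the overlap by $2^{-N/2}\prod_j\|v_j\|$. By spectral decomposition, the outcome has probability at most $2^{-N}\prod_j\operatorname{tr}A_j$.

Hence $\Pr\le2^N\Pr_0$, where $\Pr_0$ describes the same protocol run on $2N$ maximally mixed qubits. Under $\Pr_0$, the $X_j$ are independent given $y$.

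For $\gamma\ge1$, consider the test that accepts when the holders of each state agree and $\Pr_0(X_j\mid y)\le\gamma/D_j$ for all $j$. If the list has $m$ states, there are $2^m$ agreeing outcomes, and $\prod_jD_j=2^{m+w}$. Thus $\Pr(\text{accept})\le\gamma^J2^{N-w}$.

On the ideal output each $X_j$ is uniform. By Markov's inequality, for each $y$ the test rejects that output with probability at most $J/\gamma$. For a key this gives $\Pr(\text{accept})\ge f-J/\gamma$. For a pure target $\Psi$, it implies that the acceptance projector is at least $|\Psi\rangle\langle\Psi|-\sqrt{J/\gamma}\,I$. In both cases,

$$f\le\sqrt{J/\gamma}+\gamma^J2^{N-w}.$$

Take $\gamma=2^{(w-N)/(J+1)}$. ∎

**Claim 2.** *We have $C_{\rm GHZ},C_{\rm key}\le\phi/(k-1)$. For $k\ge3$, every point of $\mathcal R$ satisfies*

$$C_2+2C_3\le\phi,\tag{3}$$

$$2C_2+3C_3\le k\mu(1-\varepsilon).\tag{4}$$

*At rates violating any of these bounds, the fidelity tends to zero, even if the arrival sequence is known in advance.*

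*Proof.* Fix the arrival sequence and a partition of the users into $J$ blocks. Choose any blocks $\ell_1,\dots,\ell_n$, and let $\ell_t$ play the role of the switch from arrival $t$ until just before arrival $t+1$.

If $i_t\in\ell_t$, the arriving pair can be prepared locally. Otherwise it costs one Bell pair between two blocks. If $\ell_{t+1}\ne\ell_t$, the memory is teleported at a cost of $M$ pairs. The blocks can therefore simulate the protocol by LOCC from

$$N_n=\min_\ell\Big(\#\{t:i_t\notin\ell_t\}+M\,\#\{t<n:\ell_t\ne\ell_{t+1}\}\Big)$$

Bell pairs.

Let $F_t(j)$ be the least cost of the first $t$ arrivals when the memory is then left at block $j$. We have $F_0=0$ and

$$\tilde F(j)=F_{t-1}(j)+\mathbf 1\{i_t\notin j\},\qquad F_t(j)=\min\{\tilde F(j),\,M+\min\tilde F\}.$$

Also $N_t=\min F_t$. Put $d=F_{t-1}-N_{t-1}$, and let $j$ be the block containing $i_t$.

If $d_j>0$, the minimum increases by one, $d_j$ decreases by one, and the other differences are unchanged. If $d_j=0$, the minimum is unchanged and the other differences increase by one, up to $M$. These are the rules (D1) and (D2), and $N_n$ counts the steps (D1).

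Take first the partition into single users. By the ergodic theorem, $N_n/n\to\phi/(k\mu)$ almost surely. Apply Claim 1 to each arrival sequence and average. The fidelity tends to zero whenever the weight is produced at a rate above $\phi$. This gives (3) and the bounds on $C_{\rm GHZ}$ and $C_{\rm key}$.

Take next the partition into $\{i\}$ and the rest. Then $h=M+d_{\rm rest}-d_{\{i\}}$ is the second chain, and $N_n$ counts its moves toward $M$. Each edge of the chain is crossed equally often in both directions. These moves therefore have the same rate as the upward moves, namely $\mu(1-\varepsilon)$.

Every target state containing user $i$ yields one Bell pair between the two blocks. By Claim 1, the fidelity tends to zero if such states have rate above $\mu(1-\varepsilon)$. Summing over $i$ gives (4). ∎

## 5 System Serving All Users Jointly

### 5.1 Description

An *open state* is a GHZ state shared by the switch and a nonempty set of users. It occupies one memory qubit.

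The switch can *fuse* a new pair from user $i$ into an open state. It applies a CNOT from the stored qubit to the new one and measures the new one in the $Z$ basis. After a Pauli correction, user $i$ has joined the state. The switch *closes* a state by measuring its qubit in the $X$ basis. After a phase correction, the users in it share a GHZ state.

The *sliding-window policy* keeps $M$ open states in order of age. It starts with $M$ pairs from link 1. At an arrival on link $i$, it acts as follows.

- If some open state does not contain user $i$, fuse the pair into the oldest such state.
- Otherwise, close the oldest state and keep the new pair as the youngest open state.

The users then combine the closed states into GHZ states on all $k$ users, as in Claim 3 below.

### 5.2 Numerical Results

Theorem 1 shows that this policy is optimal, with rate $\phi/(k-1)$. We evaluate the rate in three cases.

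For two users it is $2M\mu/(2M+1)$, the throughput of a double-ended queue.

For $M=1$, a state is closed at the first repeated link, as in the birthday problem. Its mean size is $Q(k)=\sum_{s=1}^k k!/((k-s)!\,k^s)\sim\sqrt{\pi k/2}$. Therefore

$$C_{\rm GHZ}=\frac{k\mu}{k-1}\Big(1-\frac1{Q(k)}\Big)\qquad(M=1).$$

As $k$ grows, a single memory qubit approaches the unlimited-memory capacity $\mu$.

For $k=3$, the rate is $12\mu/17$ when $M=1$. When $M=2$, the sorted states $000,001,002,011,012,022$ have stationary weights $6,18,14,20,42,31$, and the rate is $109\mu/131\approx0.832\mu$. For comparison, the buffer-one policies of [1] hold up to two qubits and reach $6\mu/11\approx0.545\mu$, without fusion or processing by the users.

### 5.3 Analysis

**Claim 3.** *Let $2\le s\le k$. GHZ states supplied at equal rates on all $s$-sets of users, with total rate $\lambda$, can be converted into $k$-party GHZ states at rate $\lambda(s-1)/(k-1)$.*

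*Proof.* Choose a root user and arrange the others in a cycle. For $m=1,\dots,k-1$, let $S_m$ consist of the root and the $s-1$ consecutive users starting at position $m$. Take distinct points $\alpha_1,\dots,\alpha_{k-1}$ in a field with $2^a$ elements.

The root prepares the uniform superposition of all polynomials $p$ of degree less than $s-1$. It computes each $p(\alpha_m)$ into an ancilla. Using $a$ GHZ states on $S_m$, it copies this ancilla in the computational basis to the other members of $S_m$, by the fusion operation above. It then uncomputes its ancillas.

Every other user now holds $s-1$ evaluations and recovers $p$ by a reversible computation. Thus $a(k-1)$ states have produced $a(s-1)$ GHZ states on all users. Averaging over all orderings of the users consumes all $s$-sets equally. ∎

**Theorem 1.** *For every $k\ge2$ and $M\ge1$,*

$$C_{\rm GHZ}=C_{\rm key}=\frac{\phi}{k-1}=\frac{k\mu}{k-1}\,\pi(d_1>0).$$

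*Above this rate the fidelity of every protocol tends to zero.*

*Proof.* The converse is Claim 2.

Under the sliding-window policy, each user $j$ belongs to exactly the oldest $M-d_j$ open states, where $d$ follows the first chain. Indeed, this holds initially with $d=(0,M,\dots,M)$. A fusion at link $i$ occurs exactly when $d_i>0$, and it decreases $d_i$ by one. Closing the oldest state leaves $d_i=0$ and increases every other $d_j$ by one, up to $M$.

A closed state on a set $S$ was built by $|S|-1$ fusions. The closed states therefore accumulate weight at rate $\phi$. Since $\pi$ is symmetric, all sets of a given size occur at equal rates. Applying Claim 3 to each size gives the rate $\phi/(k-1)$. Measuring the resulting states gives a key at the same rate. ∎

If only a key is wanted, the users need no quantum memory. Their operations are classical reversible circuits and phase corrections, so they may measure every qubit on arrival.

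## 6 System with Three Links

In this section $k=3$, so $\varepsilon=1/(2^{2M+1}-1)$. We put $\delta=1/(2^{M+1}-1)$.

### 6.1 Description

We give two protocols, one for each of the bounds (3) and (4). Both begin by storing $M$ pairs from link 1. At each later arrival, they either discard the new pair, or keep it and measure one Pauli operator $P$ on the $M+1$ qubits of the switch. A Clifford rotation moves $P$ onto one qubit, which is then released. After the last arrival, the switch measures all its qubits.

The global state is always a stabilizer state. Identify Pauli operators, up to phase, with vectors over $\mathbb F_2$, and write $\langle\cdot,\cdot\rangle$ for the commutation form. Let $V$ be the Pauli space of the switch and $E_j$ that of user $j$. Let $\Omega$ be the space of all Pauli operators modulo the stabilizer.

Until the final measurement, $V$ and each $E_j$ will embed in $\Omega$, and we regard them as subspaces of it. For $\{j,l,m\}=\{1,2,3\}$, define

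$$L_j=V\cap E_j,\qquad K_j=V\cap\big(E_j+(E_l\cap E_m)\big),\qquad g_0=\dim(E_1\cap E_2\cap E_3).$$

Thus $L_j\subseteq K_j$, and $L_j$ consists of the memory observables whose value user $j$ can learn alone. Orthogonal complements are taken in $V$. Initially $L_1=V$ and $K_2=K_3=0$.

These spaces evolve by two rules.

*Keeping a pair from link $i$* adds the same two-dimensional direct summand to $\Omega$, $V$, $E_i$, $L_i$ and $K_i$. The other $L_j$ and $K_j$, and $g_0$, are unchanged.

*Measuring $P\in V\setminus\{0\}$* replaces $\Omega$ by $\Omega/\langle P\rangle$, $V$ by $P^\perp/\langle P\rangle$, and each $E_j$ by its image. To see this, note that some stabilizer anticommutes with $P$, so every class in $\Omega$ has a representative commuting with $P$. The new stabilizer is generated by $P$ and the old stabilizers that commute with it. The space $E_j$ remains embedded if $P\notin L_j$. The new $L_j$ is the image of $L_j\cap P^\perp$, and then has the same dimension as that intersection.

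### 6.2 Analysis

We first record two orthogonality relations, for distinct $i,j$ and $\{j,l,m\}=\{1,2,3\}$:

$$K_i\perp K_j,\qquad L_j\perp V\cap(E_l+E_m).\tag{5}$$

Both follow because stabilizers commute. For the second, stabilizers $v+e_j$ and $v'+e_l+e_m$ overlap only at the switch, so $\langle v,v'\rangle=0$.

For the first, let $l$ be the third user. A vector $v\in K_i$ comes with stabilizers $v+e_i+e_l$ and $e_l+e_j$. A vector $v'\in K_j$ comes with stabilizers $v'+e'_j+e'_l$ and $e'_l+e'_i$. The two-user stabilizers give $\langle e_l,e_l'\rangle=0$. The other two then give $\langle v,v'\rangle=0$.

Next we count the output. Bravyi, Fattal and Gottesman [18] proved that every pure stabilizer state of three parties is equivalent, under local Clifford unitaries, to a product of single-qubit states, Bell pairs and three-party GHZ states.

Suppose $n'$ pairs were kept, and the final state has $b$ Bell pairs and $g$ GHZ states. Checking each type of factor shows that the images of the $E_j$ have total dimension $n'+2b+3g$ and common intersection of dimension $g$. Before the final measurement their total dimension is $2n'$. Each of the last $M$ measurements lowers each dimension by at most one, and changes $g_0$ by at most two. Hence

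$$2b+3g=n'+O(M),\qquad g=g_0+O(M),\tag{6}$$

where $g_0$ is taken before the final measurement. In both claims below, we let $n\to\infty$ and take a limit point of the expected rates.

**Claim 4.** *The region $\mathcal R$ contains a point with $2C_2+3C_3=3\mu(1-\varepsilon)$ and $C_3\le6\mu\varepsilon$.*

*Proof.* Let $h_j=\dim L_j$ between arrivals. We maintain the invariant

$$\dim K_j\le\dim L_j+1\quad\text{for all }j.\tag{7}$$

Consider an arrival on link $i$. If $h_i=2M$, discard it. In that case the other $h_j$ are zero by (5).

Otherwise keep it, so that $2\le\dim L_i<\dim V$. Put $T_j=L_j$ if $L_j\ne0$, and $T_j=K_j$ otherwise. Measure a $P$ satisfying:

- **(a)** $P\notin T_j^\perp$ for every $j$ with $T_j\ne0$;
- **(b)** $P\notin L_i$, and also $P\notin K_i$ if $K_i\ne V$.

*Such a $P$ exists.* If $T_j=0$ for both $j\ne i$, we must avoid two proper subspaces, which cannot cover $V$. Otherwise (b) follows from (a), since $K_i\subseteq T_j^\perp$ by (5). Condition (a) excludes at most three proper subspaces, and $L_i^\perp$ has codimension at least two. The other two cover at most three quarters of $V$. The subspace $L_i^\perp$ covers at most one quarter and shares the zero vector with them. So some vector remains.

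*The dimensions follow the second chain.* For $j\ne i$ we have $K_j\subseteq L_i^\perp$, so $P\notin K_j$. With (b), all the $E_j$ remain embedded. By (a), $h_i$ increases by one and each other $h_j$ becomes $\max(h_j-1,0)$. Thus every $h_j$ follows the second chain of Section 4, and pairs are discarded at total rate $3\mu\varepsilon$.

*The invariant is preserved.* If $P\notin E_l+E_m$, the new $E_l\cap E_m$ is the image of the old one. The new $K_j$ is then the image of $K_j\cap P^\perp$. If $P\in E_l+E_m$, each of these spaces has at most one additional dimension.

Suppose $L_j\ne0$. By (a) and (5), $P\notin E_l+E_m$. So $\dim K_j$ falls by at least one, while $\dim L_j$ falls by exactly one. Suppose instead $L_j=0$. Then (7) and (a) give $K_j\cap P^\perp=0$, so the new $K_j$ has dimension at most one. This proves (7).

*Few GHZ states arise.* An element of the new triple intersection is represented by vectors $e_j\in E_j$ that differ pairwise by $0$ or $P$. Two of them must coincide. If the third, $e_j$, differs from these, then $P\in K_j$. This is possible only for $j=i$ and $K_i=V$, and $g_0$ then grows by at most one.

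By (7), $K_i=V$ requires $h_i=2M-1$ before the arrival. That state has stationary probability $2\varepsilon$. So $g_0$ grows at rate at most $6\mu\varepsilon$, and (6) completes the proof. ∎

**Claim 5.** *The region $\mathcal R$ contains a point with $C_2+2C_3=\phi$ and $2C_2+3C_3\ge3\mu(1-\delta)$.*

*Proof.* We measure only operators of pure $Z$ type or pure $X$ type. All spaces then split into a $Z$ part and an $X$ part. Between arrivals, let $a_j=\dim L_j^Z$ and $x_j=\dim L_j^X$. Consider an arrival on link $i$, and let $Z_0$ and $X_0$ act on the new qubit.

*Case 1: $a_i<M$.* Choose a $Z$-type operator $c$ on the old memory with $c\notin L_i^Z$, and with $c\notin(L_j^X)^\perp$ for each $j\ne i$ having $x_j>0$. If such a $j$ exists, the first condition follows from the second by (5). So at most two proper subspaces must be avoided, and $c$ exists.

Measure $P=Z_0+c$, which lies in no $L_j$. Then $a_i$ increases by one and $x_i$ is unchanged. For $j\ne i$, $a_j$ is unchanged and $x_j$ becomes $\max(x_j-1,0)$.

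*Case 2: $a_i=M$ and $x_i<M$.* Do the same with $X$ and $Z$ exchanged. Then $x_i$ increases by one and $a_i$ is unchanged. For $j\ne i$, $a_j$ becomes $\max(a_j-1,0)$, and $x_j=0$ before and after, by (5).

*Case 3: $a_i=x_i=M$.* Discard the pair. Here $a_j=x_j=0$ for $j\ne i$, by (5).

In all cases $d_j=M-a_j$ follows the first chain, and Case 1 is step (D1). So the number $\nu$ of $Z$-type measurements grows at rate $\phi$.

The space $\Omega^Z$ has dimension $n'-\nu$, and its three subspaces $E_j^Z$ have total dimension $n'$. Their intersection therefore has dimension at least $n'-2(n'-\nu)$. Thus $g_0\ge2\nu-n'$, and (6) gives

$$2(b+2g)=(2b+3g)+g\ge2\nu-O(M).$$

Hence $C_2+2C_3\ge\phi$, and equality holds by (3).

Finally, $x_j$ increases by at most one at arrivals on link $j$, and becomes $\max(x_j-1,0)$ at all other arrivals. It is therefore dominated by the birth–death chain on $\{0,\dots,M\}$ with up rate $\mu$ and down rate $2\mu$. The top state of that chain has probability $\delta$. A discard on link $j$ requires $x_j=M$, so the total discard rate is at most $3\mu\delta$. Now apply (6). ∎

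**Theorem 2.** *Let $k=3$ and $M\ge1$. Let $\Pi$ be the polygon of nonnegative pairs $(C_3,C_2)$ satisfying (3) and (4). Then*

$$\max_{\mathcal R}(C_2+2C_3)=\phi,\qquad\max_{\mathcal R}(2C_2+3C_3)=3\mu\Big(1-\frac1{2^{2M+1}-1}\Big),$$

*and*

$$\Big(1-\frac1{2^{M+1}-1}\Big)\Pi\ \subseteq\ \mathcal R\ \subseteq\ \Pi.$$

*Proof.* The outer bound and the two maxima follow from Claims 2, 4 and 5.

Start from the point of Claim 4 and turn each GHZ state into one Bell pair. This gives a point of $\mathcal R$ with $C_3=0$ and

$$2C_2\ge3\mu(1-3\varepsilon)=3\mu(1-\varepsilon)\Big(1-\frac1{4^M-1}\Big)\ge3\mu(1-\varepsilon)(1-\delta).$$

Join this point to the point of Claim 5. Join the latter to $(\phi/2,0)$, which lies in $\mathcal R$ by Theorem 1. By convexity, the resulting path lies in $\mathcal R$.

On its first segment, $2C_2+3C_3\ge(1-\delta)\,3\mu(1-\varepsilon)$. On its second, $C_2+2C_3=\phi$. The path connects the two axes, so every ray from the origin in the quadrant meets it, at or beyond the boundary of $(1-\delta)\Pi$. This proves the inner bound. ∎

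For example, with $M=1$ the sliding window delivers $(C_3,C_2)=(6\mu/17,12\mu/17)$ before the users combine any states. This is the point that [1] identifies as farthest above time division for three links with buffer size one. It satisfies (3) with equality. It is therefore on the boundary of the LOCC region of a switch with a single memory qubit.

## 7 System with Three or More Links and Large Memory

Let $k\ge3$, so that $\rho\le1/2$. A Bell pair uses two link pairs and a three-party GHZ state uses three. For $\theta\in[0,1)$, the least *waste* when a share $\theta$ of the used link pairs goes to GHZ states is

$$\Lambda_M(\theta)=\min\big\{k\mu-2C_2-3C_3:\ (C_3,C_2)\in\mathcal R,\ 3C_3=\theta(2C_2+3C_3)\big\}.$$

### 7.1 Description

The protocol keeps a reserve that can absorb a burst of arrivals on any link. The reserve consists of *blocks*, each occupying $r=2(k-2)$ qubits.

To make a block, the switch takes two pairs from every link and views its halves as symbols $y_1,\dots,y_k\in\mathbb F_4$. Fix $u\in\mathbb F_4^k$ with nonzero entries that sum to zero. Such a vector exists for every $k\ge3$: use ones, with the first three replaced by $1,\omega,\omega^2$ if $k$ is odd.

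The switch measures $\sum_jy_j$ and the shifts $y\mapsto y+tu$ for $t\in\mathbb F_4$. These observables commute. Their joint eigenspaces have dimension $4^{k-2}$, so the remaining state fits in $r$ qubits.

Every nonidentity element of the measured Pauli group acts on all $k$ symbols. Hence any $k-1$ users hold a maximally mixed state. Suppose the block is later teleported to any user $i$, using $r$ pairs from link $i$. User $i$ then holds the purification of that state. By a local unitary, it obtains two Bell pairs with each other user. In total, $2k+r=4(k-1)$ link pairs have produced $2(k-1)$ Bell pairs, so nothing is wasted.

Fix an integer $W\ge2k$ and assume $M\ge W$. Let $G$ be the number of qubits in the reserve, which is capped at $G^*=r\lfloor(M-W)/r\rfloor$. Time is divided into epochs with two phases.

1. **Collection.** Store the next $W$ arrivals. If every link supplied at least two and $G<G^*$, make one block. In *GHZ mode*, while every link has three stored pairs, perform GHZ measurements on the $k$ cyclic triples $\{j,j+1,j+2\}$. In *Bell mode*, skip this step. Then perform Bell measurements on distinct links until at most one link, say $i$, has stored pairs. Let $y$ be their number.

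2. **Clearing.** Continue until $y=0$. An arrival on another link is swapped with a stored pair of link $i$. An arrival on link $i$ increases $y$. If this makes $y+G=M+1$, teleport one block to user $i$ when $G>0$, and discard the new pair when $G=0$.

A teleportation is always possible when required, since then $y\ge W+1>r$. The memory constraint holds in both phases.

### 7.2 Analysis

**Theorem 3.** *For every $k\ge3$ and $\theta\in[0,1)$, there is a constant $A=A(k,\theta)$ such that, for all $M\ge1$,*

$$\frac{k\mu}{2}\,(k-1)^{-2M}\le\Lambda_M(\theta)\le A\mu\,(k-1)^{-2M}.$$

*Proof.* The lower bound follows from (4) and $\varepsilon\ge\rho^{2M}/2$. For the upper bound, we choose $W$ depending only on $k$ and $\theta$. Values $M<W$ are then covered by enlarging $A$.

*The mix.* In GHZ mode, GHZ measurements use at least $k(m-4)$ pairs per epoch, where $m$ is the smallest number collected from a link. By the law of large numbers, this has mean $W-o(W)$ as $W\to\infty$.

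The clearing phase therefore starts with a backlog of mean $o(W)$. The backlog falls on average by at least $(k-2)/k$ per arrival, so this phase has mean length $o(W)$. These estimates are uniform in $M$ and $G$.

Fix $W$ so large that GHZ mode has share at least $\theta$. Bell mode has share zero, so time division gives share exactly $\theta$. Only discarded pairs are wasted, and it remains to bound the discard rate in both modes.

*One clearing phase.* Let $G_0$ be the reserve at its start. Define

$$Y=y+(G_0-G)+(\text{number of discards in this phase}).$$

Each arrival changes $Y$ by $+1$ with probability $1/k$, and by $-1$ otherwise. It starts at a value at most $W$, so it reaches a level $z$ with probability at most $\rho^{z-W}$.

A teleportation that lowers the reserve to $G'$ occurs at $Y=M+1+G_0-2G'-2r$. The $j$th discard occurs at $Y=M+G_0+j$.

Put $\Psi(G)=\rho^{G-G^*}$. Since $G^*>M-W-r$, the mean number of discards is at most

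$$\sum_{j\ge1}\rho^{M+G_0+j-W}\le\rho^{2M-2W-r}\,\Psi(G_0).\tag{8}$$

Since $G^*\le M-W$, the reserve $G_1$ at the end of the phase satisfies

$$\begin{aligned}\mathbb E[\Psi(G_1)\mid G_0]&\le\Psi(G_0)+\sum_{G'<G_0}\rho^{G'-G^*}\rho^{M+1+G_0-2G'-2r-W}\\&\le\Psi(G_0)+\rho^{-2r}\sum_{G'<G_0}\rho^{G_0-G'}\ \le\ \Psi(G_0)+\rho^{-2r}.\end{aligned}$$

*The reserve in steady state.* Let $p>0$ be the probability that every link supplies at least two of the $W$ collected pairs. On this event, either a block is made and $\Psi$ is at least halved, or $\Psi=1$ already. Collection never increases $\Psi$. So, for an epoch starting with reserve $G$,

$$\mathbb E[\Psi(G_1)\mid G]\le(1-p/2)\,\Psi(G)+\tfrac12+\rho^{-2r}.$$

The reserve at the start of an epoch is a finite Markov chain, and $G^*$ is reachable from every state. In its unique stationary distribution,

$$\mathbb E\,\Psi(G)\le(1+2\rho^{-2r})/p,$$

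which does not depend on $M$. By (8) and $\Psi(G_0)\le\Psi(G)$, the mean number of discards per epoch is $O(\rho^{2M})$. Every epoch contains at least $W$ arrivals, which completes the proof. ∎

We now show that this order is out of reach for the operations of [1], even with a pooled memory. Call a policy *uncoded* if it stores link pairs intact, and removes them only by discarding them or by Bell or GHZ measurements on distinct links. Its decisions may depend on the entire past.

**Claim 6.** *Let $k\ge3$ and $H=\lfloor2M(1-1/k)\rfloor+1$. Every uncoded policy discards pairs at a mean rate of at least $k\mu\,(k-1)^{-H}/(12H)$.*

*Proof.* Just before some arrival, let $q_j$ be the number of stored pairs of link $j$, and let $q_i$ be the largest. Keeping $i$ fixed, put $U=\sum_{j\ne i}q_j-q_i$. Initially $U\le(1-2/k)M$, and the memory constraint always requires $U\ge-M$.

An arrival on link $i$ lowers $U$ by one, and any other arrival raises it by one. No Bell or GHZ measurement raises $U$. A discard is therefore forced if arrivals on link $i$ ever exceed all other arrivals by $H$.

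This happens with probability $\rho^H$. Conditioned on it, the excess is a random walk with drift $(k-2)/k\ge1/3$, so it reaches $H$ within $3H$ arrivals on average. By Markov's inequality, every run of $6H$ arrivals contains a discard with probability at least $\rho^H/2$. ∎

By Theorem 3 and Claim 6, as the permitted waste tends to zero, an uncoded policy needs at least $k/(k-1)-o(1)$ times the optimal memory. With three users, that is asymptotically at least 50% more.

## 8 Conclusion

We studied a noiseless switch with identical links and $M$ memory qubits, allowing arbitrary LOCC and unlimited storage at the users. Its capacity for all-user GHZ states and conference key is given exactly by a finite Markov chain, and a sliding window attains it. With three users, both bounding lines of the bipartite–tripartite region are attained, and the region is determined up to a relative error exponentially small in $M$. With any fixed number $k\ge3$ of users and a positive share of Bell pairs, we found the order of the unavoidable waste and showed that uncoded policies cannot reach it.

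We have not determined the entire three-user boundary, in particular whether the intersection of the two lines is achievable. Nor have we determined the order of the waste for purely tripartite service with four or more users. Unequal links and decoherence also remain to be treated.
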